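# Preprocessing Planar Highway Networks for Energy-Efficient Timely Truck Transportation: A Conditional Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A truck must fulfill $K$ tasks in a given order and within given time windows, choosing its paths and speeds to minimize fuel. We ask whether an $n$-node highway network can be preprocessed so that such requests are answered without searching it. For planar networks and a fixed list of truck loads, we construct an index of size $\tilde O(n^{3/2})$ that answers every request in $\tilde O(K^2)$ time. Whenever the request is feasible, the answer meets all time windows exactly and uses at most $3/2+\epsilon$ times the optimal fuel.

Under the Strong SetDisjointness Conjecture, both the factor and the exponent are optimal among indexes that answer single tasks in $n^{o(1)}$ time. Every fixed fuel factor below $3/2$ requires space $n^{2-o(1)}$, and every fixed factor below $2$ requires space $n^{3/2-o(1)}$. The main tool replaces the Voronoi diagrams of planar distance oracles by a structure that still works when optimal routes cross.

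**KEYWORDS:** Energy-efficient transportation, timely delivery, restricted shortest paths, planar graphs, distance oracles

## 1 INTRODUCTION

A freight platform receives many requests on one highway network. To price a request, it needs to know whether the time windows can be met and how much fuel this takes. Liu, Zeng and Chen [1] formulate a single request as the problem TREK, which couples path planning, speed planning and the allocation of time among tasks.

They give two algorithms. Their Fully-Polynomial-Time Approximation Scheme (FPTAS) has a worst-case guarantee, but did not finish within twelve hours on a network of about six thousand nodes. Their heuristic SPEED is faster, but its error bound is known only after it has run. Both search the network anew for each request.

For ordinary shortest paths, preprocessing removes this search. We ask how far it can do so for TREK when the time windows must be met exactly.

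**Existing studies:** Tab. 1 compares our work with the closest results.

*Restricted Shortest Path (RSP) and speed planning:* RSP has an FPTAS [3, 4], which was extended to speed planning in [2] and to multiple tasks in [1]. These algorithms do no preprocessing.

*Planar distance oracles:* With one criterion, approximate distances can be stored in near-linear space [5]. Exact distances with truly subquadratic space and logarithmic query time were first obtained in [6]. The space was then reduced to $O(n^{3/2})$ [7], and to $n^{1+o(1)}$ with query time $n^{o(1)}$ [8]. These exact oracles use Voronoi diagrams, which depend on shortest paths from different sites not crossing.

*Indexes for constrained paths:* There are practical indexes for road networks [9], with guarantees under a highway-dimension assumption in [10]. Hop-constrained oracles for general graphs approximate both criteria [11]. We know of no earlier index for planar networks with truly subquadratic space, subpolynomial query time, an exact deadline and any constant cost factor, even for RSP.

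**Table 1: Single-task requests on planar networks.**

| | Space | Time per request | Deadline | Fuel factor |
|---|---|---|---|---|
| FPTAS [1–4] | no index | polynomial in $n$ | exact | $1+\epsilon$ |
| Fastest-path oracle [8] | $n^{1+o(1)}$ | $n^{o(1)}$ | exact | unbounded |
| Table of all pairs | $\tilde O(n^2)$ | $\tilde O(1)$ | exact | $1+\epsilon$ |
| Scanning separators | $\tilde O(n^{3/2})$ | $\tilde O(\sqrt n)$ | exact | $1+\epsilon$ |
| This work | $\tilde O(n^{3/2})$ | $\tilde O(1)$ | exact | $3/2+\epsilon$ |

**Contributions.** All results concern planar networks and a constant number of loads.

▷ We design an index, SPLICE, with fuel factor $3/2+\epsilon$, space $\tilde O(n^{3/2})$ and query time $\tilde O(K^2)$ (Thm. 4.2). It supports speed planning and violates no time window.

▷ Under the Strong SetDisjointness Conjecture, we prove that a fixed factor below $3/2$ rules out truly subquadratic space with subpolynomial query time (Thm. 2.2).

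▷ Under the same conjecture and query bound, we prove that the space exponent $3/2$ cannot be improved for any fixed factor below $2$ (Thm. 2.2).

Several ingredients have precedents. Locating a destination by separating curves follows [7]. The alternative between many intersections and a small separator is familiar from string graphs [12]. Our balanced curve comes from Gromov's filling argument [13], and our sampling is in the style of Clarkson and Shor [14]. Set intersection was used for oracle lower bounds in [15], and one of our gadgets adapts the grid of Abboud and Dahlgaard [16].

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

We use the model of [1], with a simple directed graph $G=(V,E)$ on $n$ nodes that is *planar*. With load $\rho$, the truck traverses an edge $e$ in a time $t\in[t_e^l,\hat t_e(\rho)]$ of its choice and consumes $c_e(t,\rho)$ fuel. The function $c_e(\cdot,\rho)$ is continuous and strictly decreasing on this interval, which may be a single point. We scale fuel so that all these values lie in $[1,C]$. Loads come from a list of constant size that is known in advance.

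A time or fuel value occupies one word, and arithmetic takes constant time. As in [1], so does evaluating $\hat t_e$, $c_e$ and $c_e^{-1}$. With fixed speeds and polynomially bounded integer data, the ordinary word RAM suffices. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(nCK)$.

### 2.2 Problem Formulation

A *request* consists of nodes $\sigma_1,\dots,\sigma_{K+1}$, loads $\rho_1,\dots,\rho_K$, earliest leaving times $T_i^{\rm out}$ and latest arrival times $T_{i+1}^{\rm in}$. A *plan* gives a walk $p_i$ from $\sigma_i$ to $\sigma_{i+1}$ for each $i$, with a travel time for every step. Write $t(p_i)$ and $c(p_i)$ for its total time and fuel. The plan is *feasible* if, with $a_0=0$,

$$a_i=\max\{a_{i-1},T_i^{\rm out}\}+t(p_i)\le T_{i+1}^{\rm in},\qquad i=1,\dots,K. \tag{1}$$

Let OPT be the least total fuel of a feasible plan. Deleting a cycle increases neither time nor fuel, so allowing walks does not change OPT.

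An *$\alpha$-index* is a data structure built before any request is known. Given a request, it reports infeasibility if no feasible plan exists. Otherwise it returns the fuel of a feasible plan, and this value is at most $\alpha\cdot\mathrm{OPT}$.

### 2.3 Challenge and Hardness

When two fastest routes from one source meet, either can adopt the other's prefix at no loss. With two criteria, the route that arrives earlier may have burned more fuel. Optimal routes can therefore cross, and the crossings let a planar network encode arbitrary set systems.

In SetDisjointness, sets of total size $N$ are preprocessed, and a query asks whether two of them are disjoint.

**Conjecture 2.1 (Strong SetDisjointness [17]).** *Query time $\tau$ requires space $\Omega(N^2/\tau^2)$, up to polylogarithmic factors.*

We only use the consequence that space $O(N^{2-\gamma})$ and query time $N^{o(1)}$ are incompatible for every constant $\gamma>0$.

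**Theorem 2.2.** *Assume Conjecture 2.1, and fix $\alpha\ge1$ and $\gamma>0$. Consider $\alpha$-indexes for planar networks that answer single-task requests in $n^{o(1)}$ time.*

*(i) If $\alpha<3/2$, no such index has space $O(n^{2-\gamma})$.*

*(ii) If $\alpha<2$, no such index has space $O(n^{3/2-\gamma})$.*

*This holds even for two-way roads, bounded degree, one load, fixed speeds and polynomially bounded positive integer times and fuels.*

*Proof.* See Appendix 6.5. □

## 3 ROUTE TREES AND LOCATORS

Fix $\epsilon\in(0,1]$ and put $\theta=\epsilon/20$. We treat each load separately and omit it from the notation.

We first quantize fuel, as in [1, 2]. Replace each edge $e$ by parallel arcs. One arc has time $t_e^l$ and fuel $c_e(t_e^l)$. The others have the fuel values $c_e(\hat t_e)(1+\theta)^k$, $k\ge0$, that lie below $c_e(t_e^l)$, with the corresponding times. Any choice of speed is then matched by an arc that is no slower and uses at most $1+\theta$ times the fuel. From now on, walks use these arcs.

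Define the set of budgets

$$\mathcal B=\{0\}\cup\{(1+\theta)^k:0\le k\le\lceil\log_{1+\theta}(nC)\rceil\}.$$

Rounding the fuel of a simple path up to $\mathcal B$ loses a factor of at most $1+\theta$. For a subgraph $H$, let $T_H(u,v;\beta)$ be the least time of a walk from $u$ to $v$ in $H$ with fuel at most $\beta$.

### 3.1 Small Route Trees

A *route tree* from $q$ is a rooted tree whose nodes and arcs are copies of nodes and arcs of $H$, with incidences preserved and the root a copy of $q$. Each tree node represents a walk from $q$, which we call a *tree walk*. A node of $H$ may need several copies, but few suffice on average.

**Lemma 3.1.** *Given $H$, $q$ and $\beta\in\mathcal B$, one can build in expected polynomial time a route tree from $q$ with $\tilde O(|V(H)|)$ nodes and the following property. Every $v$ with $T_H(q,v;\beta)<\infty$ has a designated tree walk to $v$ with time at most $T_H(q,v;\beta)$ and fuel at most $(1+\theta)\beta$.*

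*Proof.* See Appendix 6.1. □

We denote this walk by $\mathrm{Out}_H(q,v;\beta)$. Reversing all arcs gives walks $\mathrm{In}_H(v,q;\beta)$ into $q$ with the same guarantees.

### 3.2 Locating a Destination among Crossing Routes

Let $\Sigma$ be a triangulation of the sphere with at most $n+1$ nodes. Let $z$ be a node of $\Sigma$, and call its $b$ neighbors *portals*. Each portal has a route tree with $\tilde O(n)$ nodes whose walks follow edges of $\Sigma$ and avoid $z$.

An *assignment* consists of a start time $f(q)$ for each portal and a set $X$ of destinations. Each $v\in X$ has a *route* $S_v$, which is a tree walk to $v$ from a portal $q_v$ with finite start time. This route reaches a node $x$ at time $f(q_v)$ plus the travel time to its first visit of $x$.

We say that $u$ *dominates* $v$ if $S_u$ reaches some common node of $S_u$ and $S_v$ no later than $S_v$ does. Every destination dominates itself. If two routes meet, at least one of their destinations dominates the other.

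**Lemma 3.2.** *There is a shared structure, of size $\tilde O(1)$ times the total size of $\Sigma$ and the route trees, with the following property. Every assignment has a locator of $\tilde O(b)$ further words that, given $v\in X$, lists $\tilde O(1)$ portals in $\tilde O(1)$ time. The list contains $q_u$ for some $u\in X$ that dominates $v$. All these structures can be built in polynomial time.*

*Proof.* See Appendix 6.2. □

The proof rests on an alternative. If many routes meet, one destination dominates many others, and its portal serves them all. If few routes meet, a closed curve with a constant-size description splits the destinations evenly while touching few routes.

## 4 SPLICE: AN INDEX FOR TREK

### 4.1 Construction

We use Miller's theorem [18]: a planar triangulation on $k$ nodes has a simple cycle of $O(\sqrt k)$ nodes with at most $2k/3$ nodes strictly on either side, and such a cycle can be found in polynomial time.

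We split $G$ recursively into induced subgraphs called *pieces*. In a piece with at most three nodes, all nodes are portals. For a larger piece $H$, complete its underlying simple graph to a triangulation by adding artificial edges, which the truck cannot use. The portals of $H$ are the nodes of a Miller cycle $\Gamma$. The node sets strictly inside and strictly outside $\Gamma$ are the two *sides*, and they induce the child pieces.

For a side $D$, let $H_D$ have node set $\Gamma\cup D$ and those arcs of $H$ with an end in $D$. Take the triangulated disk bounded by $\Gamma$ that contains $D$, and join a new node $z$ to all of $\Gamma$. The resulting triangulation $\Sigma_D$ is as in Sec. 3.2.

For every piece $H$ we store the following.

1. For each portal $q$ and budget $\beta$, the trees for $\mathrm{In}_H(\cdot,q;\beta)$, for $\mathrm{Out}_H(q,\cdot;\beta)$ and, on each side $D$, for $\mathrm{Out}_{H_D}(q,\cdot;\beta)$. Tables give the time and fuel of all designated walks.

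2. For each side $D$ and budget $\beta_2$, the shared structure of Lem. 3.2 for $\Sigma_D$ and the trees $\mathrm{Out}_{H_D}(q,\cdot;\beta_2)$.

3. For each $s\in V(H)$, side $D$ and budgets $\beta_1,\beta_2$, the locator of the following assignment. Put $f(q)=t(\mathrm{In}_H(s,q;\beta_1))$. For $v\in D$, let $q_v$ minimize
$$f(q)+t(\mathrm{Out}_{H_D}(q,v;\beta_2)), \tag{2}$$
where missing walks have infinite time. Let $X$ contain those $v$ with a finite minimum, and put $S_v=\mathrm{Out}_{H_D}(q_v,v;\beta_2)$.

We also store all of this for the reversed network, using the same pieces.

### 4.2 A Single Task

**Algorithm 1** Frontier$(s,d)$

1. For each piece $H$ containing both $s$ and $d$, perform steps 2–4.
2. If $s$ or $d$ is a portal of $H$, make it a candidate.
3. Otherwise, query at $d$ all locators of $s$ for the side containing $d$. In the reversed network, query at $s$ all locators of $d$ for the side containing $s$. Make every listed portal a candidate.
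4. For each candidate $q$ and all $\beta,\beta'\in\mathcal B$, output the time and fuel of $\mathrm{In}_H(s,q;\beta)$ followed by $\mathrm{Out}_H(q,d;\beta')$, if both exist.

**Theorem 4.1.** *Algorithm 1 runs in $\tilde O(1)$ time. For every simple path $P$ from $s$ to $d$ in the quantized network, one of its walks has time at most $t(P)$ and fuel at most $\frac32(1+\theta)^4c(P)$.*

*Proof.* See Appendix 6.3. □

Switching to a dominating route loses no time, and at worst doubles the fuel spent after the separator. The reversed structure instead doubles the fuel spent before it. One of these two parts uses at most half of the fuel, which explains the factor $3/2$.

### 4.3 Multiple Tasks

The lists from Algorithm 1 are short, so a dynamic program can allocate time among the tasks without consulting the network again.

**Theorem 4.2.** *For every planar network with a constant number of loads and every $\epsilon\in(0,1]$, SPLICE is a $(3/2+\epsilon)$-index with space $\tilde O(n^{3/2})$ and worst-case query time $\tilde O(K^2)$. It is built in expected polynomial time and never errs. The plan itself can be listed in additional time proportional to its length.*

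*Proof.* See Appendix 6.4. □

Storing the trees of Lem. 3.1 for all $n$ sources and using the same dynamic program gives a $(1+\epsilon)$-index with space $\tilde O(n^2)$. Thus, for polynomially bounded data and $n^{o(1)}$ time per single task, Conjecture 2.1 implies

$$\text{optimal space exponent}=\begin{cases}2,&1<\alpha<3/2,\\[2pt] 3/2,&3/2<\alpha<2.\end{cases}$$

## 5 CONCLUSION

On planar networks, timely truck requests can be answered without a search, from an index of size $\tilde O(n^{3/2})$, at fuel factor $3/2+\epsilon$. Under the Strong SetDisjointness Conjecture, the space needed for subpolynomial query time jumps to nearly quadratic below $3/2$. We have not determined the optimal space at $\alpha=3/2$ or for $\alpha\ge2$. The hidden logarithmic factors are large, and we make no claim about practical performance.

## REFERENCES

[1] Q. Liu, H. Zeng, and M. Chen. Energy-efficient timely truck transportation for geographically-dispersed tasks. In *ACM e-Energy*, 2018.

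[2] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng. Energy-efficient timely transportation of long-haul heavy-duty trucks. In *ACM e-Energy*, 2016.

[3] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 1992.

[4] D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 2001.

[5] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 2004.

[6] V. Cohen-Addad, S. Dahlgaard, and C. Wulff-Nilsen. Fast and compact exact distance oracle for planar graphs. In *FOCS*, 2017.

[7] P. Gawrychowski, S. Mozes, O. Weimann, and C. Wulff-Nilsen. Better tradeoffs for exact distance oracles in planar graphs. In *SODA*, 2018.

[8] P. Charalampopoulos, P. Gawrychowski, S. Mozes, and O. Weimann. Almost optimal distance oracles for planar graphs. In *STOC*, 2019.

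[9] S. Wang, X. Xiao, Y. Yang, and W. Lin. Effective indexing for approximate constrained shortest path queries on large road networks. *PVLDB*, 2016.

[10] A. Vera, S. Banerjee, and S. Samaranayake. Computing constrained shortest-paths at scale. *Operations Research*, 2022.

[11] A. Filtser. Hop-constrained metric embeddings and their applications. In *FOCS*, 2021.

[12] J. Fox and J. Pach. A separator theorem for string graphs and its applications. *Combinatorics, Probability and Computing*, 2010.

[13] M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 2010.

[14] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[15] M. Pătraşcu and L. Roditty. Distance oracles beyond the Thorup–Zwick bound. In *FOCS*, 2010.

[16] A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In *FOCS*, 2016.

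[17] I. Goldstein, T. Kopelowitz, M. Lewenstein, and E. Porat. Conditional lower bounds for space/time tradeoffs. In *WADS*, 2017.

[18] G. L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences*, 1986.

[19] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 1980.

## 6 APPENDIX

### 6.1 Proof of Lem. 3.1

For $\beta=0$ the root suffices. Let $\beta>0$ and $k=|V(H)|$.

**Initial paths.** Round arc fuels up to multiples of $\theta\beta/(2k)$. For each $v$ with $T_H(q,v;\beta)<\infty$, find by dynamic programming a fastest walk to $v$ of rounded fuel at most $(1+\theta/2)\beta$, and delete its cycles. Every simple path of true fuel at most $\beta$ is eligible. Hence the resulting path $P_v$ satisfies

$$t(P_v)\le T_H(q,v;\beta),\qquad c(P_v)\le(1+\theta/2)\beta.$$

**Merging.** Put $r=\lceil\log_2k\rceil$ and $\Delta=\theta\beta/(2r+2)$. For a node $x$ on an initial path $P$, let $t_P(x)$ and $c_P(x)$ be the time and true fuel of its prefix to $x$. The *label* of $P$ at $x$ is $\lfloor c_P(x)/\Delta\rfloor$.

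Tree nodes also carry labels. Initially there is only the root, with label $0$. Say that $P$ is *covered* at $x$ if some copy of $x$ has the label of $P$ at $x$ and has time at most $t_P(x)$. Say that $P$ is *open* at $x$ if $x$ comes strictly after the last node at which $P$ is covered.

In round $i=0,\dots,r$, select each initial path independently with probability $p_i=2^{i-r}$. For each selected $P$, take its last covered node in the tree *as it stood at the start of the round*. Attach a fresh copy of the rest of $P$ to a covering tree node, and give the new nodes the labels of $P$. A new copy of $y$ has time at most $t_P(y)$, so $P$ becomes covered wherever it was open.

Since $p_r=1$, every $P_v$ is finally covered at $v$. Designate a covering copy of $v$. Its time is at most $t(P_v)$.

**Fuel.** We claim that a node with label $j$ created in round $i$ has fuel at most $(j+i+1)\Delta$. Suppose $P$ is attached at $x$ in round $i$. The attachment node is the root or comes from an earlier round, so by induction its fuel is at most $c_P(x)+i\Delta$. A new copy of $y$ therefore has fuel at most $c_P(y)+i\Delta$, which proves the claim. The designated walk to $v$ thus has fuel at most

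$$c(P_v)+(r+1)\Delta\le(1+\theta)\beta.$$

**Size.** Fix a node $x$ and a label $j$. Let $A_i$ be the set of paths that have label $j$ at $x$ and are open there at the start of round $i$. These sets decrease with $i$. Round $i$ creates $p_i\,\mathbb E|A_i|$ copies of $x$ with label $j$ in expectation.

Order $A_i$ by time at $x$. The first selected path and all paths after it become covered at $x$. Hence $\mathbb E|A_{i+1}|\le1/p_i$. Also $p_0|A_0|\le1$. So each round creates at most two such copies in expectation.

There are $O((r+1)/\theta)$ labels, so the expected size is $O(k(r+1)^2/\theta)$. Repeat the construction until the size is at most twice this bound. □

### 6.2 Proof of Lem. 3.2

**Step 1: side tests.** The edges used an odd number of times by a closed walk $Z$ form a subgraph with even degrees. The faces of $\Sigma$ can therefore be colored with two colors that change exactly across these edges. We call the color classes the *sides of $Z$*.

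Fix an incident face $\phi(v)$ for each node $v$. If a walk shares no node with $Z$, then all faces incident to its nodes have the same color.

Fix a rooted spanning tree of the dual graph. For any walk $W$ and face $\phi$, let $\mathrm{par}(W,\phi)$ be the parity of the number of steps of $W$ on edges crossed by the dual tree path from the root to $\phi$. This quantity is additive modulo 2 in $W$. For a closed walk, it identifies the side containing $\phi$.

Number the faces in preorder. The faces whose dual tree paths cross a given edge form an interval, possibly empty. This settles the case where $W$ is a single edge.

Now take a route tree with $M$ nodes, also numbered in preorder. The tree walks using a given tree arc form an interval too. Each tree arc thus defines a rectangle, and $\mathrm{par}(W,\phi)$ is the parity of the number of rectangles containing the point $(W,\phi)$. Dominance counting on the corners finds this number in $O(\log^2M)$ time with $O(M\log M)$ space [19].

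The shared structure consists of these counting structures for all route trees, and for one fixed spanning tree $R$ of $\Sigma$ rooted at $z$.

**Step 2: a dominating destination or a wall.** Put $h=\lceil\log_{4/3}n\rceil$ and $\eta=1/(6h)$. We claim that every nonempty $Y\subseteq X$ satisfies one of the following.

(a) Some $u\in Y$ dominates at least $\eta^2|Y|/2$ members of $Y$.

(b) There is a closed walk $Z$, called a *wall*, that meets the routes of at most $3\eta|Y|$ members of $Y$. Each side of $Z$ contains $\phi(v)$ for at most $3|Y|/4$ members $v$ of $Y$. Moreover, $O(1)$ words suffice to evaluate $\mathrm{par}(Z,\cdot)$ in $\tilde O(1)$ time.

Suppose (a) fails. Each destination dominates itself, so $|Y|>2/\eta^2\ge72$. Fewer than $\eta^2|Y|^2/2$ ordered pairs are in the domination relation, so fewer than $\eta^2|Y|^2$ ordered pairs have routes that meet. Call a route of $Y$ *light* if it meets at most $\eta|Y|$ routes of $Y$. Fewer than $\eta|Y|$ routes are not light.

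For every node $v$ of $\Sigma$, define a walk $W(v)$ from $z$ to $v$ as follows. Climb $R$ from $v$ toward $z$. If no node on the way lies on a light route, let $W(v)$ be this path of $R$. Otherwise let $x$ be the first such node, possibly $v$, and let $S_u$ be a light route through it. Then $W(v)$ takes the edge $zq_u$, follows $S_u$ to $x$, and descends $R$ to $v$.

In the first case $W(v)$ meets no light route. In the second, every light route meeting $W(v)$ meets $S_u$. So $W(v)$ meets at most $\eta|Y|$ light routes.

For an edge $e=vv'$, let $Z(e)$ be the closed walk formed by $W(v)$, $e$ and the reverse of $W(v')$. It meets at most $2\eta|Y|$ light routes, and hence at most $3\eta|Y|$ routes of $Y$. Modulo 2, it is a sum of $O(1)$ single edges, tree walks and root paths of $R$. Step 1 therefore evaluates its parities from $O(1)$ words.

It remains to find an edge $e$ for which $Z(e)$ is balanced. Give each face $\phi$ the weight $|\{v\in Y:\phi(v)=\phi\}|$, which is at most $3<|Y|/4$. Suppose that every $Z(e)$ has a side $I(e)$ of weight less than $|Y|/4$. For a face $\phi$ with edges $e_1,e_2,e_3$, consider the symmetric difference

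$$J(\phi)=I(e_1)\oplus I(e_2)\oplus I(e_3)\oplus\{\phi\}.$$

Its boundary modulo 2 is $Z(e_1)+Z(e_2)+Z(e_3)+e_1+e_2+e_3=0$, because each of the three walks $W(v)$ occurs twice. The dual graph is connected, so $J(\phi)$ is empty or contains all faces. Its weight is less than $|Y|$, so it is empty.

Now take the symmetric difference of $J(\phi)$ over all faces. Every $I(e)$ occurs twice and cancels, leaving the set of all faces. This is a contradiction. Hence both sides of some $Z(e)$ have weight at least $|Y|/4$, which proves (b).

**Step 3: a decision tree.** Start with $Y=X$, and create tree nodes only for nonempty sets.

- In case (a), store $q_u$ and call the destinations dominated by $u$ *served*. Pass the remaining ones to a single child.
- Otherwise store the wall and *defer* the destinations whose routes meet it. Pass each remaining $v$ to the child for the side containing $\phi(v)$.

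A query for $v$ descends from the root. It outputs each stored portal, follows the side of $\phi(v)$ at each wall, and stops when the required child is absent. If $v\in X$ is never deferred, the query reaches the node that serves it and outputs a portal as required.

A root-to-leaf path has $O(\eta^{-2}\log n)$ nodes of type (a). A wall node with $j$ wall ancestors has $1<|Y|\le(3/4)^jn$, so $j<h$. The depth is therefore $O(\log^3n)$.

Routes passed to different children of a wall node avoid the wall and lie on different sides. They are node-disjoint, so their portals differ. Choosing one destination at each leaf shows that there are at most $b$ leaves. The tree thus occupies $O(b\log^3n)$ words.

Wall nodes with the same number of wall ancestors have disjoint sets $Y$. At most $3\eta h|X|=|X|/2$ destinations are therefore deferred. Build another tree for these, and continue in the same way. The locator consists of the resulting $O(\log n)$ trees, and a query descends all of them. The same time bound holds for a query outside $X$. □

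### 6.3 Proof of Thm. 4.1

There are $O(\log n)$ pieces containing $s$, and $|\mathcal B|=\tilde O(1)$. The running time follows from Lem. 3.2.

A path in a piece that avoids its portals lies in one child piece. Hence some piece $H$ contains $P$ and has a portal on $P$. If $s$ or $d$ is a portal of $H$, that candidate gives time at most $t(P)$ and fuel at most $(1+\theta)^2c(P)$.

Otherwise, consider the part of $P$ before its first portal and the part after its last portal. They share no arc, so one of them uses at most $c(P)/2$ fuel. The index is symmetric under reversal, so we may assume it is the latter.

Split $P$ at its last portal $q$ into parts of fuel $c_1$ and $c_2\le c(P)/2$. The second part lies in $H_D$, where $D$ is the side containing $d$. Round $c_1,c_2$ up to $\beta_1,\beta_2\in\mathcal B$, and consider the assignment for $(s,D,\beta_1,\beta_2)$. By Lem. 3.1, the value of (2) at $q$ for $v=d$ is at most $t(P)$. Thus $d\in X$ and

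$$f(q_d)+t(S_d)\le t(P). \tag{3}$$

The locator lists $q_u$ for some $u$ that dominates $d$, say at the node $x$. Follow $S_u$ to its first visit of $x$, continue along $S_d$ from its first visit of $x$, and delete cycles. This gives a simple path $P'$ in $H$ from $q_u$ to $d$. By domination and (3),

$$f(q_u)+t(P')\le t(P),\qquad c(P')\le c(S_u)+c(S_d)\le2(1+\theta)\beta_2.$$

Round $c(P')$ up to $\beta_3\in\mathcal B$. Algorithm 1 outputs $\mathrm{In}_H(s,q_u;\beta_1)$ followed by $\mathrm{Out}_H(q_u,d;\beta_3)$. This walk has time at most $f(q_u)+t(P')\le t(P)$. Its fuel is at most

$$(1+\theta)(\beta_1+\beta_3)\le(1+\theta)^4(c_1+2c_2)\le\tfrac32(1+\theta)^4c(P).\qquad\square$$

### 6.4 Proof of Thm. 4.2

**Space.** A piece with $k$ nodes has $\tilde O(\sqrt k)$ route trees of size $\tilde O(k)$, and $\tilde O(k)$ locators of size $\tilde O(\sqrt k)$. With the shared structures, it takes $\tilde O(k^{3/2})$ words. Pieces at depth $j$ are disjoint and have at most $(2/3)^jn$ nodes each. The total is

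$$\tilde O\Big(\sum_{j\ge0} n\sqrt{(2/3)^jn}\Big)=\tilde O(n^{3/2}).$$

Randomness affects only the time needed to build the route trees.

**Queries.** We maintain a list $L_i$ of pairs (fuel, arrival time) of feasible plans for the first $i$ tasks, starting from $L_0=\{(0,0)\}$. Combine each pair of $L_{i-1}$ with each walk from Frontier$(\sigma_i,\sigma_{i+1})$ for load $\rho_i$. Compute the arrival times by (1), and discard late arrivals.

Sort the remaining pairs by fuel. Split them greedily into maximal consecutive groups in which every fuel is at most $1+\theta/K$ times the smallest. Form $L_i$ by keeping an earliest arrival from each group. Nonzero fuels lie between $1$ and $O(KnC)$, so $|L_i|=\tilde O(K)$. The total time is $\tilde O(K^2)$.

Every pair in $L_K$ represents a feasible plan. Conversely, suppose the request is feasible. Fix an optimal plan made of simple paths, with arrival times $a_i^*$ and fuel $F_i^*$ for its first $i$ tasks. We claim that $L_i$ contains a pair with arrival time at most $a_i^*$ and fuel at most

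$$\tfrac32(1+\theta)^5(1+\theta/K)^iF_i^*.$$

Quantization and Thm. 4.1 supply a walk for task $i$ that is no slower than the optimal one and uses at most $\frac32(1+\theta)^5$ times its fuel. The update (1) is monotone in both the previous arrival and the travel time. Grouping replaces a pair by one that arrives no later and uses at most $1+\theta/K$ times the fuel. The claim follows by induction.

We return the cheapest pair of $L_K$, or report infeasibility if $L_K$ is empty. The factor is at most $\frac32e^{6\theta}\le\frac32+\epsilon$. Parent pointers in the lists and route trees give the edges and speeds of the plan. □

### 6.5 Proof of Thm. 2.2

We may assume $\gamma\le1$. Write $[U]=\{1,\dots,U\}$.

**Step 1: small universes suffice.** Suppose that disjointness queries on $k$ subsets of $[U]$ can always be answered with

$$\text{space }O(k^{2-\gamma}U^3)\quad\text{and time }(kU)^{o(1)}. \tag{4}$$

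We show that Conjecture 2.1 then fails. Take nonempty sets of total size $N$, and put $L=\lceil N^{\gamma/7}\rceil$. Tabulate all answers involving a set larger than $L$, in space $O(N^2/L)$.

For the other sets, map the elements independently and uniformly into $[U]$ with $U=4L^2$. Intersecting sets have intersecting images. Two disjoint sets have intersecting images with probability at most $1/4$. By a union bound, there are $O(\log N)$ maps such that every disjoint pair stays disjoint under at least one of them.

Apply (4) to each map. The total space is $O(N^{2-\gamma/7}\log N)$ and the query time is $N^{o(1)}$, contradicting the conjecture. It remains to obtain (4) from an index as in (i) or (ii).

**Step 2: from acyclic graphs to roads.** Take a planar acyclic digraph with $n$ nodes and polynomially bounded integer weights $w$, possibly negative. Some arcs are marked *express*. For a fixed $\kappa\in\{1,2\}$, consider the following question.

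(Q) Is there a directed path from $s$ to $d$ with weight at most $\omega$ and at most $\kappa$ express arcs?

Let $\Lambda$ be a polynomially bounded integer larger than both $\sum_e|w(e)|$ and every $|\omega|$ of interest. Let $\pi$ be a topological numbering. Replace each arc $uv$ by a two-way road of fixed positive time

$$w(uv)+\Lambda(\pi(v)-\pi(u)).$$

Its fuel is $n^2$ if the arc is express, and $1$ otherwise. Request a trip from $s$ to $d$ that may leave at time $0$ and has deadline $\Lambda(\pi(d)-\pi(s))+\omega$.

A simple path that traverses an arc backward takes more than $\Lambda(\pi(d)-\pi(s)+2)-\Lambda$ time, so it is late. A directed path is on time exactly when its weight is at most $\omega$.

If the answer to (Q) is yes, then $\mathrm{OPT}\le\kappa n^2+n$. Otherwise the request is infeasible or $\mathrm{OPT}\ge(\kappa+1)n^2$. For fixed $\alpha<(\kappa+1)/\kappa$ and large $n$, one query to an $\alpha$-index therefore answers (Q).

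**Step 3: a grid.** Let $\mathrm{Grid}(r,c)$ have nodes $(i,j)$ for $1\le i\le r+1$ and $0\le j\le c$. It has all right arcs $(i,j-1)\to(i,j)$ and all down arcs $(i,j)\to(i+1,j)$. It may also have *diagonals*

$$[i,j]:\ (i,j-1)\to(i+1,j),\qquad i\in[r],\ j\in[c].$$

*Entrance* $a\in[r]$ is the node $(a,0)$, and *exit* $j\in[c]$ is the node $(r+1,j)$.

A path from entrance $a$ to exit $j$ can use a diagonal $[i,j']$ only if $i\ge a$ and $j'\le j$. Its diagonals have distinct second coordinates. If $[a,j]$ is present, some such path uses this diagonal and no other. Weights not specified below are zero.

**Step 4: proof of (i).** Given $Y_1,\dots,Y_k\subseteq[U]$, put $M=2k+1$. In $\mathrm{Grid}(k,U)$, include an express diagonal $[i,j]$ of weight $i-Mj$ whenever $j\in Y_i$.

Below this grid, draw its mirror image with all arcs reversed. Join each exit $j$ to its mirror image by a *bridge* of weight $2Mj$. The graph is planar and acyclic, has bounded degree, and has $\Theta(kU)$ nodes.

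To test $Y_a$ and $Y_b$, ask (Q) from entrance $a$ to the mirror image of entrance $b$, with $\kappa=2$ and $\omega=a+b<M$. Every such path uses exactly one bridge, say bridge $j$. With fewer than two diagonals, its weight is at least $Mj\ge M$. With two diagonals $[i_1,j_1]$ and $[i_2,j_2]$, in this order, its weight is

$$M(2j-j_1-j_2)+i_1+i_2,\qquad j_1,j_2\le j.$$

This is less than $M$ only if $j_1=j_2=j$. The two diagonals then lie in different halves, so $i_1\ge a$ and $i_2\ge b$. The weight is thus at most $a+b$ exactly when the diagonals are $[a,j]$ and $[b,j]$.

Hence the answer to (Q) is yes exactly when $Y_a\cap Y_b\ne\emptyset$. An index with $\alpha<3/2$ and space $O(n^{2-\gamma})$ gives (4).

**Step 5: proof of (ii).** Add empty sets so that $k=g^2$, and name the sets $Y_{p,a}$ with $p,a\in[g]$. For each integer $\delta$ with $|\delta|<g$, we build one graph. It handles all pairs $Y_{p,a},Y_{p',b}$ with $a-b=\delta$.

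*Source blocks.* Block $p$ is a copy of $\mathrm{Grid}(g,U)$ whose right arcs in row $i$ have weight $2i$. It has a non-express diagonal $[i,j]$ of weight $2i-1$ whenever $j\in Y_{p,i}$. The least weight from entrance $a$ to exit $j$ is

$$2aj-\mathbf 1[j\in Y_{p,a}]. \tag{5}$$

Indeed, a path advances by one column $j$ times. An advance along row $a$ costs $2a$, and the one possible diagonal out of row $a$ costs $2a-1$. Every advance made after leaving row $a$ costs at least $2a+1$. So the weight is less than $2aj$ only if the last advance is $[a,j]$.

*Destination blocks.* Block $p'$ is built in the same way, except that $[i,j]$ is present whenever $U+1-j\in Y_{p',i}$. All its arcs are then reversed.

*The center.* Put $\ell=gU$, $M=6\ell$ and $\langle p,j\rangle=(p-1)U+j$. Take $\mathrm{Grid}(\ell,\ell)$ and add the following arcs.

- Join exit $j$ of source block $p$ to the central entrance $x=\langle p,j\rangle$, with weight $-Mx$.
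- Join the central exit $y=\langle p',j\rangle$ to exit $j$ of destination block $p'$, with weight $M(y+\ell)$.
- For all $p,p',j$, include the express diagonal $[x,y]$ with $x=\langle p,j\rangle$ and $y=\langle p',U+1-j\rangle$. Its weight is $M(x-y-\ell)-2\delta j$.

Each block is attached, in order, to its own interval of the outer boundary of the center. After reflecting blocks as needed, the drawing is planar. The graph is acyclic, has bounded degree, and has $\Theta(kU^2)$ nodes.

Ask (Q) from entrance $a$ of source block $p$ to entrance $b$ of destination block $p'$, with $\kappa=1$ and $\omega=2b(U+1)-2<4\ell$. Suppose a path enters the center at $x$ and leaves it at $y$. The blocks contribute nonnegative weight.

Without an express arc, the center and the two joining arcs contribute $M(\ell+y-x)\ge M>\omega$. With one express arc $[x',y']$, where $x'\ge x$ and $y'\le y$, they contribute at least

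$$M(x'-x)+M(y-y')-2\ell.$$

This exceeds $\omega$ unless $x'=x$ and $y'=y$. In that case $x=\langle p,j\rangle$ and $y=\langle p',U+1-j\rangle$ for some $j$. By (5) and $\delta=a-b$, the least total weight for this $j$ is

$$2b(U+1)-\mathbf 1[j\in Y_{p,a}]-\mathbf 1[j\in Y_{p',b}].$$

So the answer to (Q) is yes exactly when the two sets intersect.

Build an index with $\alpha<2$ and space $O(n^{3/2-\gamma})$ for each of the $2g-1$ graphs. A disjointness query consults only one of them, and the total space is

$$O\big(\sqrt k\,(kU^2)^{3/2-\gamma}\big)=O(k^{2-\gamma}U^3).$$

This gives (4) and completes the proof. □
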